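# The cost of memory in a nonmonotone trust-region method with random models

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonmonotone trust-region method of Ahookhosh and Amini compares a trial value with a convex combination of the largest of the last $N+1$ function values, taken with weight $\eta$, and the current value. We ask whether the weight makes the method less sensitive to the memory $N$. We assume that the objective is bounded below and has a Lipschitz gradient, that function values are exact, that model Hessians are bounded, and that the radius is an adaptive, capped multiple of the norm of the model gradient. With exact gradients, the worst-case cost grows linearly in $N$ for every fixed $\eta\in(0,1]$. If the gradient is accurate only with probability $p\in(1/2,1)$, the weight becomes decisive. For $\eta<1$, the expected number of iterations needed to bring the gradient norm down to $\epsilon$ is $O(N^{1+\tau}\epsilon^{-2})$, where $\tau=\ln(1-\eta)/\ln(4p(1-p))$. For the traditional rule $\eta=1$ it is at most $\exp(O(N^{\nu}))\epsilon^{-2}$, where $\nu=\ln(1/2)/\ln(2p(1-p))$. For $\eta>0$, convex examples in two variables, with history-dependent models, show that neither exponent can be lowered if the bound is to hold for every value of the cap.

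**Keywords** Unconstrained optimization · Trust-region methods · Nonmonotone technique · Random models · Worst-case complexity

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbf R^n,$$

where $f$ is smooth and bounded below. At an iterate $x_k$, a trust-region method obtains a trial step $d_k$ from the subproblem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\delta_k. \tag{1}$$

Here $f_k=f(x_k)$, the vector $g_k$ is the gradient or an estimate of it, and $B_k$ is symmetric. The monotone method accepts the step when $f(x_k+d_k)$ is sufficiently smaller than $f_k$. Following the line search of Grippo, Lampariello and Lucidi [11], Deng et al. [6] made the comparison with

$$f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}$$

instead. Among the drawbacks of this rule, Ahookhosh and Amini [1] listed the dependence of its performance on $N$. They proposed the reference value

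$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k, \tag{2}$$

proved convergence results for it, and reported good numerical behavior.

Does the weight in (2) reduce the dependence on $N$? The deterministic theory gives no sign that it does. Nonmonotone methods retain the $O(\epsilon^{-2})$ complexity of monotone ones [4], and we shall see that with exact gradients the worst case is linear in $N$ for every fixed positive weight. A difference appears when some models are wrong. A wrong model may propose an uphill step with a tiny predicted reduction. The maximum rule allows such a step to give back almost all of the recent progress, whereas (2) allows it to give back only a fraction $\eta_k$.

Monotone methods whose models are accurate with a fixed probability were analyzed by Bandeira et al. [2], Gratton et al. [10], Cartis and Scheinberg [5] and Blanchet et al. [3]. The closest nonmonotone work we know is that of Ding, Tran and Vicente [7], who proved $O(\epsilon^{-2})$ bounds for direct search with the maximum rule. For random directions, the decrease they establish for their merit function is exponentially small in the memory [7, Lemma 3.8]. We know of no analysis of (2), and of no sharp dependence on the memory, in the framework of these papers.

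We combine (2) with the accuracy condition and the parameter update of [5]. Write $p>1/2$ for the probability of an accurate model, and put

$$q=1-p,\qquad r=4pq,\qquad \tau=\frac{\ln(1-\eta)}{\ln r},\qquad \nu=\frac{\ln2}{\ln(2/r)}. \tag{3}$$

Under the assumptions of Section 2, we obtain the following results.

- For weights at most $\eta<1$, the memory costs a factor $O(N^{1+\tau})$ in the expected complexity.
- For arbitrary weights in $[0,1]$, it costs at most $\exp(O(N^\nu))$.
- For a constant weight $\eta\in(0,1)$, and for $\eta=1$, the respective exponents are the best ones valid for all values of the algorithm's constants. In particular, the maximum rule admits no polynomial bound.

Our radius is a capped multiple of $\|g_k\|$. This enforces the bound $\|d_k\|\le c\|g_k\|$, which is an assumption in [1]. Some such safeguard is needed, because with the classical uncapped radius the worst case is exponential in $N$ for every positive weight. Our argument also gives a bound that is polynomial in the memory for the random direct search of [7] with exact function values.

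Section 2 states the algorithm and its basic properties. Section 3 proves the upper bounds, Section 4 constructs the lower bounds, and Section 5 concludes.

## 2 Algorithmic framework

Radii proportional to the gradient norm go back to Fan and Yuan [9], and were used with random models in [13]. Denote the predicted reduction by $P_k=m_k(0)-m_k(d_k)$.

**Algorithm 1** Nonmonotone trust-region algorithm with random models

**Step 0.** Choose $x_0$, constants $\mu,\gamma\in(0,1)$, a cap $c>0$ and an integer $N\ge0$. Set $\alpha_0=c$ and $k=0$.

**Step 1.** Draw $g_k$ and $B_k$, and set $\delta_k=\alpha_k\|g_k\|$.

**Step 2.** Compute an approximate solution $d_k$ of (1) with $\|d_k\|\le\delta_k$.

**Step 3.** Choose $\eta_k\in[0,1]$ and compute $R_k$. Call the iteration *successful* if
$$f(x_k+d_k)\le R_k-\mu P_k.$$

**Step 4.** If it is successful, set $x_{k+1}=x_k+d_k$ and $\alpha_{k+1}=\min\{\alpha_k/\gamma,c\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\gamma\alpha_k$. Increase $k$ by one and return to Step 1.

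Let $\mathcal F_k$ be the $\sigma$-algebra generated by iterations $0,\dots,k-1$. We use three assumptions.

- **(H1)** The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\mathbf R^n$.
- **(H2)** There are $M>0$ and $\beta\in(0,1)$ such that, for all $k$, $\|B_k\|\le M$ and $P_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/M\}$.
- **(H3)** For some $\kappa\ge0$, call iteration $k$ *accurate* if $\|g_k-\nabla f(x_k)\|\le\kappa\delta_k$. Conditionally on $\mathcal F_k$, it is accurate with probability at least $p\in(1/2,1)$.

We write

$$G_k=\|\nabla f(x_k)\|,\qquad \Delta=f_0-\inf f,\qquad T=\inf\{k:G_k\le\epsilon\},$$

and we regard the algorithm as continuing after time $T$.

**Remark 1** Nothing is assumed about $g_k$ at an inaccurate iteration. The models and the weights may depend on the whole history. Exact solutions of (1) satisfy the decrease condition in (H2) with $\beta=1/2$.

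**Remark 2** Since $f_k\le R_k\le f_{l(k)}$, every iteration satisfies $f_{k+1}\le R_k$. Hence $f_{l(k)}$ is nonincreasing, and its total decrease is at most $\Delta$. The proofs below also apply if $f_{l(k)}$ is the maximum over the last $N+1$ accepted points, with $x_0$ counted as accepted.

Set

$$\beta_1=\beta\min\{1,1/(cM)\},\qquad \kappa_1=\kappa+(L+M)/2.$$

Let $H$ be the least nonnegative integer with $c\gamma^H\le(1-\mu)\beta_1/\kappa_1$, and put

$$\sigma=\frac{\mu\beta_1c\gamma^H}{(1+\kappa c)^2}.$$

Write $\alpha_k=c\gamma^{Y_k}$, so that $Y_k$ is a nonnegative integer, and let $Z_k=|Y_k-H|$. We call iteration $k$ *productive* if it is accurate and successful and $Y_k\le H$. The estimates in the next lemma are of a standard kind; compare [5].

**Lemma 3** *Suppose that (H1) and (H2) hold.*

1. *Every iteration satisfies $\|d_k\|^2\le cP_k/\beta_1$ and $Z_{k+1}\le Z_k+1$.*
2. *At a productive iteration, $\mu P_k\ge\sigma G_k^2$ and $Z_{k+1}\le H$.*
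3. *At an accurate iteration that is not productive, $f_{k+1}\le f_k$ and $Z_{k+1}=Z_k-1$.*

*Proof* From (H2) and $\alpha_k\le c$ we obtain

$$P_k\ge\beta_1\alpha_k\|g_k\|^2=\beta_1\delta_k^2/\alpha_k. \tag{4}$$

Together with Step 4, this gives part 1. At an accurate iteration $G_k\le(1+\kappa c)\|g_k\|$, so part 2 also follows from (4).

At an accurate iteration we further have

$$f(x_k+d_k)-m_k(d_k)\le\kappa_1\delta_k^2\le\kappa_1\alpha_kP_k/\beta_1.$$

If $Y_k\ge H$, this implies $f(x_k+d_k)\le f_k-\mu P_k$. An accurate iteration that is not productive is therefore of one of two types. Either $Y_k>H$, and it is successful and does not increase $f$, or $Y_k<H$ and it is unsuccessful. In both cases $Y_k$ moves one unit towards $H$. □

Let $k_1<k_2<\cdots$ be the productive iterations, and set $k_0=-1$. The iterations strictly between $k_i$ and $k_{i+1}$ form the $i$th *gap*. Let $J_i$ be the number of inaccurate iterations in this gap, and let $\mathcal G_i=\mathcal F_{k_i+1}$. Define

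$$K=(2p)^H,\qquad \Lambda=H+1+\frac{2Kr}{1-r}.$$

**Lemma 4** *Suppose that (H1)–(H3) hold. Then all $k_i$ are finite almost surely, and for $i,j\ge0$,*

$$\mathbb P(J_i\ge j\mid\mathcal G_i)\le Kr^j,\qquad \mathbb E[k_{i+1}-k_i\mid\mathcal G_i]\le\Lambda.$$

*Proof* Each gap starts with $Z_k\le H$, and $Z_k$ is never negative. By Lemma 3, in any initial part of a gap the accurate iterations outnumber the inaccurate ones by at most $H$. Consequently $k_{i+1}-k_i\le2J_i+H+1$. Moreover, if $J_i\ge j$, then at least $j$ of the $2j+H$ iterations following $k_i$ are inaccurate.

Let $\iota_k$ be the indicator that iteration $k$ is inaccurate. Since $p/q>1$, (H3) gives

$$\mathbb E[(p/q)^{\iota_k}\mid\mathcal F_k]\le p+q(p/q)=2p.$$

By successive conditioning and Markov's inequality,

$$\mathbb P(J_i\ge j\mid\mathcal G_i)\le(2p)^{2j+H}(q/p)^j=Kr^j.$$

Summing over $j\ge1$ gives the remaining assertions. □

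## 3 Complexity analysis

A productive iteration places the function value strictly below the current maximum. The maximum falls by a definite amount only if part of this margin survives for a whole window. We first estimate how much of the margin a gap can remove. In this section, constants denoted by $C$, with or without an index, are independent of $N$, $\epsilon$, $\Delta$ and the weights.

**Lemma 5** *Suppose that (H1) and (H2) hold, $i\ge1$ and $k_{i+1}<T$. Then*

$$f_k\le f_{l(k_i)}-w(J_i)\epsilon^2\qquad(k_i<k\le k_{i+1}), \tag{5}$$

*where one may take*

1. *$w(j)=\sigma(1-\eta)^j$, if all weights are at most $\eta<1$;*
2. *$w(j)=\exp(-2C_2\,2^j)$ for a constant $C_2$, whatever the weights.*

*In both cases $w$ is nonincreasing and $w(0)\le\sigma$.*

*Proof* Put $e_k=f_{l(k_i)}-f_k$. By Lemma 3,

$$e_{k_i+1}\ge\sigma G_{k_i}^2>\sigma\epsilon^2,$$

and accurate iterations in the gap do not decrease $e_k$. If the weights are at most $\eta$, every iteration in the gap satisfies $f_{k+1}\le R_k\le f_k+\eta e_k$. Thus $e_{k+1}\ge(1-\eta)e_k$, which proves part 1.

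For part 2, let $\lambda=\sqrt{c/(\mu\beta_1)}$ and $C_0=\sqrt{1+L\lambda^2/2}$. A successful iteration $k\ge k_i$ has $e_{k+1}\ge\mu P_k$, and hence $\|d_k\|\le\lambda\sqrt{e_{k+1}}$. By (H1),

$$G_{k+1}\le G_k+L\lambda\sqrt{e_{k+1}},\qquad e_k\le C_0^2e_{k+1}+\lambda G_k\sqrt{e_{k+1}}. \tag{6}$$

These inequalities are trivial at unsuccessful iterations. The second one shows that $e_k$ remains positive.

Define $v_k=G_k/\sqrt{e_k}$ for $k>k_i$, and let $z=G_k/\sqrt{e_{k+1}}$. By (6),

$$v_{k+1}\le z+L\lambda,\qquad z^2\le v_k^2(C_0^2+\lambda z).$$

The last inequality implies $z\le C_0v_k+\lambda v_k^2$. With $C_1=1+L\lambda+C_0+\lambda$, every iteration in the gap therefore satisfies

$$1+v_{k+1}\le C_1(1+v_k)^2.$$

At an accurate one we have $z\le v_k$, so $1+v_{k+1}\le C_1(1+v_k)$.

Now consider

$$W_k=\ln(1+v_k)+(Z_k+2)\ln C_1.$$

By Lemma 3, an accurate iteration in the gap does not increase $W_k$, and an inaccurate one at most doubles it. The first inequality in (6), applied at $k=k_i$, gives

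$$W_{k_i+1}\le C_2:=\ln(1+\sigma^{-1/2}+L\lambda)+(H+2)\ln C_1.$$

Hence $v_k\le\exp(C_22^{J_i})$ for $k_i<k\le k_{i+1}$. Since $e_k=G_k^2/v_k^2$ and $G_k>\epsilon$, inequality (5) follows. Finally, $e^{C_2}\ge\sigma^{-1/2}$ gives $w(0)\le\sigma$. □

**Lemma 6** *Suppose that (H1)–(H3) hold, and let $w$ be as in Lemma 5. For any integer $j\ge0$ with $Kr^{j+1}<1$, put $\chi=(1-Kr^{j+1})^{N+1}$. Then*

$$\mathbb E[T]\le\Lambda\left(1+\frac{2(N+1)\Delta}{\chi\,w(j)\,\epsilon^2}\right). \tag{7}$$

*Proof* Group the gaps numbered $1,2,\dots$ into consecutive blocks of $N+1$. The block consisting of gaps $i,\dots,i+N$ is said to begin at $k_i$. Call it *short* if $J_i,\dots,J_{i+N}\le j$. By Lemma 4, this has probability at least $\chi$, conditionally on $\mathcal G_i$.

Suppose that this block is short and that the next one begins before $T$. By (5) and Remark 2,

$$f_k\le f_{l(k_i)}-w(j)\epsilon^2\qquad(k_i<k\le k_{i+N+1}).$$

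This range contains at least $N+1$ accepted points, so it covers the window at $k_{i+N+1}$. Therefore

$$f_{l(k_{i+N+1})}\le f_{l(k_i)}-w(j)\epsilon^2.$$

Let $U$ be the number of blocks that begin before $T$. At most $1+\Delta/(w(j)\epsilon^2)$ of them are short. If $U\ge1$, a productive iteration precedes $T$, so $\Delta\ge\sigma\epsilon^2\ge w(j)\epsilon^2$. The number of short blocks among the $U$ is thus at most $2\Delta/(w(j)\epsilon^2)$ in all cases. Since $\{k_i<T\}\in\mathcal G_i$, its expectation is at least $\chi\,\mathbb E[U]$. Hence

$$\mathbb E[U]\le\frac{2\Delta}{\chi\,w(j)\,\epsilon^2}.$$

Finally,

$$T\le\sum_{i\ge0}\mathbf 1_{\{k_i<T\}}(k_{i+1}-k_i),$$

and at most $1+(N+1)U$ of the indicators are nonzero. Lemma 4 now gives (7). □

We can now prove the two upper bounds.

**Theorem 7** *Suppose that (H1)–(H3) hold and that $\eta_k\le\eta<1$ for all $k$. With $\tau$ as in (3),*

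$$\mathbb E[T]\le\Lambda\left(1+\frac{4(2K)^\tau}{\sigma}\,(N+1)^{1+\tau}\frac{\Delta}{\epsilon^2}\right).$$

*Proof* Take $j=\lfloor\ln(2K(N+1))/\ln(1/r)\rfloor$. Then $Kr^{j+1}\le1/(2N+2)$, so $\chi\ge1/2$. Also

$$(1-\eta)^{-j}=r^{-j\tau}\le(2K(N+1))^\tau.$$

Substitute these bounds in (7). □

The constants $\Lambda$, $K$ and $\sigma$ do not depend on $\eta$ or $N$. Since $\tau\le2\eta/\ln(1/r)$ for $\eta\le1/2$, small weights give a linear bound.

**Corollary 8** *If (H1)–(H3) hold and $\eta_k\le\min\{1/2,1/\ln(N+2)\}$ for all $k$, then $\mathbb E[T]\le C(1+(N+1)\Delta/\epsilon^2)$.*

**Theorem 9** *Suppose that (H1)–(H3) hold. For arbitrary weights in $[0,1]$, and with $\nu$ as in (3),*

$$\mathbb E[T]\le\Lambda\left(1+\exp\big(C(N+1)^\nu\big)\frac{\Delta}{\epsilon^2}\right).$$

*Proof* Let $j$ be the least nonnegative integer with $(2/r)^j\ge N+1$ and $Kr^j\le1/2$. Then $2^j\le C_3(N+1)^\nu$ for a constant $C_3$. Using $1-t\ge e^{-2t}$ on $[0,1/2]$, we get

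$$\chi\ge\exp(-2K(N+1)r^j)\ge\exp(-2K2^j).$$

Apply (7) with the second choice of $w$, and absorb the factor $2(N+1)$ into the exponential. □

**Remark 10** If all iterations are accurate, then $J_i=0$ and $k_{i+1}-k_i\le H+1$, and (5) holds with $w=\sigma$ for any weights. The same proof gives

$$T\le(H+1)\left(1+\frac{2(N+1)\Delta}{\sigma\epsilon^2}\right).$$

The block argument also applies to the direct search in [7, Algorithm 2]. That method draws a random unit vector $u_k$ and accepts $x_k+\delta_ku_k$ if

$$f(x_k+\delta_ku_k)\le f_{l(k)}-\mu\delta_k^2.$$

Here $\mu>0$, and the maximum is over the last $N+1$ accepted points. It multiplies $\delta_k$ by $\gamma_+>1$ after a success and by $\gamma\in(0,1)$ otherwise. Random-walk bounds on how small such a step parameter becomes were used for another purpose in [12].

**Theorem 11** *Suppose that (H1) holds and that, for some $\kappa>0$, some $p\in(0,1)$ and all $k<T$,*

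$$\mathbb P\big(-u_k^T\nabla f(x_k)\ge\kappa G_k\mid\mathcal F_k\big)\ge p,\qquad \zeta:=p\ln\gamma_++q\ln\gamma>0.$$

*Let $s$ be the positive root of $p\gamma_+^{-s}+q\gamma^{-s}=1$, and assume that $\bar\delta:=2\kappa\epsilon/(L+2\mu)\le\delta_0$. Then this direct search satisfies*

$$\mathbb E[T]\le C\left(N+1+(N+1)^{1+2/s}\frac{\Delta}{\mu\bar\delta^2}+\ln\frac{\delta_0}{\bar\delta}\right),$$

*where $C$ depends only on $p$, $\gamma$ and $\gamma_+$.*

*Proof* By (H1), an iteration $k<T$ with $\delta_k\le\bar\delta$ succeeds with conditional probability at least $p$. Stop the run at $T$, and cut it after each successful iteration that leaves $\delta_{k+1}\ge\bar\delta$. A complete piece starts with zero or more failures at $\delta_k\ge\bar\delta$. These are followed either by a single success or by an excursion below $\bar\delta$ that starts from $\delta_k\ge\gamma\bar\delta$.

During an excursion, $\ln\delta_k$ has drift at least $\zeta$ and cannot exceed $\ln(\gamma_+\bar\delta)$. The expected length of the excursion is therefore at most $\ln(\gamma_+/\gamma)/\zeta$. Also, $\delta_k^{-s}$ is a supermartingale during the excursion. Put $\theta=\gamma(2N+2)^{-1/s}$. By the maximal inequality, $\delta_k$ falls to $\theta\bar\delta$ or below with conditional probability at most $1/(2N+2)$.

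A block of $N+1$ pieces thus keeps $\delta_k>\theta\bar\delta$ with conditional probability at least $1/2$. If such a block is completed, it contains at least $N+1$ successes and lowers $f_{l(k)}$ by at least $\mu\theta^2\bar\delta^2$. As in Lemma 6, the number $I$ of pieces satisfies

$$\mathbb E[I]\le2(N+1)\left(1+\frac{\Delta}{\mu\theta^2\bar\delta^2}\right).$$

It remains to count the failures at $\delta_k\ge\bar\delta$. The quantity $\max\{0,\ln(\delta_k/\bar\delta)\}$ increases only at the end of a piece, and by at most $\ln\gamma_+$. It decreases by $\ln(1/\gamma)$ at each such failure, with at most one exception per piece. The number of these failures is therefore at most

$$I+\frac{\ln(\delta_0/\bar\delta)+I\ln\gamma_+}{\ln(1/\gamma)}.$$

Adding the expected lengths of the excursions and the single successes proves the claim. □

In direct search, every accepted step must gain a multiple of $\delta_k^2$ against the reference value, and $\delta_k$ is fixed before the direction is drawn. In Algorithm 1, a wrong model can make both the step and the predicted reduction arbitrarily small. The examples below exploit this freedom.

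## 4 Worst-case examples

Throughout this section, $N\ge1$, the subproblems are solved exactly, and the weights satisfy $\eta_k\ge\eta$ for some $\eta\in(0,1]$. Let $\phi(t)=t^2/2$ for $|t|\le1$ and $\phi(t)=|t|-1/2$ otherwise. We use

$$f(u,y)=\epsilon^2\phi(u/\epsilon)+\tfrac12y^2,\qquad x_0=(\Delta/\epsilon,\epsilon),\qquad \Delta\ge6\epsilon^2/\eta. \tag{8}$$

This function is convex, satisfies (H1) with $L=1$, and has $f_0-\inf f=\Delta$. Dividing points, gradients and radii by $\epsilon$, and function values by $\epsilon^2$, leaves the algorithm unchanged. We may therefore take $\epsilon=1$ in the constructions. At points with $u\ge1$ and $y=\pm1$ we then have

$$f=u,\qquad \nabla f=(1,y),\qquad \|\nabla f\|=\sqrt2>1.$$

Put $h=2/\eta$ and $a=4h$. We divide the run into *rounds*. The value $F$ at the start of a round is its *peak*, and $D=F-f_k$ is the current *depth*. A round has at most $N$ iterations, each of which uses one of three models.

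- *Reset.* Let $z=h-D$, and take
$$g=(1,y),\qquad d=(-z,-2y),\qquad B=\frac{gg^T}{z+2}+I-\frac{dd^T}{\|d\|^2}.$$
- *Miss.* Take $g=(1,y)$, $B=I/a$ and $d=-ag$.
- *Climb.* Let $\xi=\eta D-(\eta D)^2/a$, and take $g=(-\xi/a,0)$, $B=I/a$ and $d=(\xi,0)$.

Only a climb uses a wrong gradient. Every round begins with $\lceil N/2\rceil$ resets, and its final point starts the next round. We run rounds as long as $F\ge1+h$. Afterwards we supply exact gradients and $B_k=I$.

For $0\le D\le h$, each of the three matrices is positive definite, with $\|B\|\le2$ and $Bd=-g$. Also $\|d\|\le a\|g\|$ and $\|g\|\le\sqrt2$; for a reset, use $\|d\|\le h+2\le a$. Thus $d$ is the unique solution of (1) whenever $\delta_k\ge a\|g\|$.

**Lemma 12** *Suppose that $\delta_k\ge a\|g_k\|$ throughout the rounds. Then $y=\pm1$ and $0\le D\le h$ at all their iterates, and the following statements hold.*

1. *A reset is successful and leads to depth $h$.*
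2. *A miss is unsuccessful.*
3. *A climb is successful and leads to depth $\psi(D)=(1-\eta)D+\eta^2D^2/a$.*

*Proof* We argue by induction on the iteration. The peak remains in the window during its round, so $R_k\ge f_k+\eta D$.

For a reset, $P_k=1+z/2$ and $f(x_k+d)=f_k-z$. Hence

$$R_k-f(x_k+d)-P_k\ge\eta D+z/2-1\ge\eta(D+z)/2-1=0.$$

For a climb, $\eta D\le2$ and $a\ge8$ give $\frac34\eta D\le\xi\le\eta D$. Therefore

$$R_k-f(x_k+d)\ge\eta D-\xi=(\eta D)^2/a\ge\xi^2/(2a)=P_k,$$

and the new depth is $D-\xi=\psi(D)\in[0,D]$.

Finally, each round contains at least $N/2$ successful iterations, so the window lies within the current round and the two preceding ones. Consecutive peaks differ by at most $h$, which gives $R_k\le f_k+3h$. For a miss, the inequality $\phi(t)\ge t-1/2$ yields

$$f(x_k+d)\ge f_k+a^2/2-2a\ge f_k+8h.$$

The step is therefore rejected. □

Let $D_j$ be the depth after $j$ climbs from depth $h$. Then

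$$0<D_j\le h(1-3\eta/4)^j. \tag{9}$$

If $\eta<1$, we have

$$D_{j+1}=(1-\eta)D_j\left(1+\frac{\eta^2D_j}{a(1-\eta)}\right).$$

The product of the last factors converges, by (9). If $\eta=1$, then $D_0=2$ and $D_{j+1}=D_j^2/8$. Thus, for a constant $C_\eta$,

$$D_j\le C_\eta(1-\eta)^j\quad(\eta<1),\qquad D_j=8\cdot4^{-2^j}\quad(\eta=1). \tag{10}$$

At each iteration we toss an independent coin that shows heads with probability $p$. Climbs will be used only on tails. Hence (H2) and (H3) hold with $M=2$, $\beta=1/2$ and $\kappa=0$.

In each construction, the decreases of the peak in successive rounds are independent copies of a random variable $V\in(0,h]$ with finitely many values. The rounds continue until their total decrease exceeds $\Delta-1-h$, which is at least $\Delta/2$. By Wald's identity, the expected number of rounds is at least $\Delta/(2\mathbb E[V])$. Each round has at least $N/2$ iterations, all with $G_k>1$. Consequently

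$$\mathbb E[T]\ge\frac{N\Delta}{4\,\mathbb E[V]}. \tag{11}$$

For an integer $b\ge1$, define

$$r_b=pq\left(\frac1{b+1}\binom{2b}{b}\right)^{1/b},\qquad \tau_b=\frac{\ln(1-\eta)}{\ln r_b},\qquad \nu_b=\frac{\ln2}{\ln(2/r_b)},$$

where $\tau_b$ is used only for $\eta<1$. Since $4^b/(2b+1)\le\binom{2b}b\le4^b$, we have $r_b\to r$. Thus $\tau_b\to\tau$ and $\nu_b\to\nu$.

**Theorem 13** *Let $p\in(1/2,1)$, $\mu,\gamma\in(0,1)$ and $c\ge8\gamma^{-b}/\eta$. Suppose that $\eta_k\ge\eta>0$ and that (1) is solved exactly. Fix $\tau'\in(0,\tau_b)$ if $\eta<1$, or $\nu'\in(0,\nu_b)$ if $\eta=1$. For all sufficiently large $N$, independently of $\epsilon$ and $\Delta$, there are models satisfying (H2) and (H3) for which Algorithm 1, applied to (8), has*

$$\mathbb E[T]\ge N^{1+\tau'}\frac{\Delta}{\epsilon^2}\quad(\eta<1),\qquad\qquad \mathbb E[T]\ge\exp(N^{\nu'})\frac{\Delta}{\epsilon^2}\quad(\eta=1).$$

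*Proof* Call a word of $b$ heads and $b$ tails *balanced* if none of its prefixes has more tails than heads. These words are counted by the Catalan numbers, so $2b$ tosses form a balanced word with probability $r_b^b$.

Let $j$ be a positive multiple of $b$, to be chosen below. After the opening resets of a round, we make up to

$$Q=\left\lfloor\frac{\lfloor N/2\rfloor}{2j+b}\right\rfloor$$

attempts. An attempt starts at depth $h$ with $Y_k=0$. Its aim is to observe $j/b$ balanced words in succession. As long as the tosses, including the current one, are compatible with this aim, we use a miss on heads and a climb on tails.

If the aim is achieved, the round ends at once, at depth $D_j$. Otherwise, from the first incompatible toss onwards, we use resets until the attempt has lasted $2j+b$ iterations. If all $Q$ attempts fail, the round ends at depth $h$.

Within a balanced word, $Y_k$ equals the number of heads minus the number of tails seen so far. It therefore stays in $[0,b]$ and returns to zero at the end of the word. A failed attempt ends with more than $b$ resets, which restore $Y_k=0$ and $D=h$. Thus $\alpha_k\ge c\gamma^b\ge a$ throughout, and Lemma 12 applies. The round has at most $N$ iterations, as required.

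Each attempt achieves its aim with probability $r_b^j$, independently of the others. Hence

$$\mathbb E[V]\le D_j+h\exp(-Qr_b^j). \tag{12}$$

Both choices of $j$ below are $O(\ln N)$, so $Q$ is at least a constant multiple of $N/\ln N$.

*Case 1: $\eta<1$.* Let $j$ be the largest multiple of $b$ with $r_b^j\ge(\ln N)^3/N$. The second term in (12) then decays faster than any power of $N$. By (10), the first term is at most

$$C_\eta(r_b^j)^{\tau_b}=O\big(((\ln N)^3/N)^{\tau_b}\big).$$

Thus $4\mathbb E[V]\le N^{-\tau'}$ for large $N$, and (11) gives the claim.

*Case 2: $\eta=1$.* Let $j$ be the least multiple of $b$ with $2^j\ge N^{\nu'}$. Since $r_b^j=(2^j)^{1-1/\nu_b}$, the quantity $Qr_b^j$ is at least a constant multiple of

$$N^{\nu'}N^{1-\nu'/\nu_b}/\ln N.$$

This exceeds $N^{\nu'}$ for large $N$. By (10) and (12), $\mathbb E[V]\le10\exp(-N^{\nu'})$, and (11) again gives the claim. □

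Letting $b$ grow shows that the exponents in Theorems 7 and 9 cannot be lowered uniformly in $c$. Already $b=1$ gives superlinear growth for every $\eta\in(0,1)$ and superpolynomial growth for $\eta=1$. Table 1 evaluates the exponents at the two initial weights tested in [1], here held constant.

**Table 1** Exponents computed from (3)

| $p$ | $1+\tau$ for $\eta=0.2$ | $1+\tau$ for $\eta=0.85$ | $\nu$ for $\eta=1$ |
|---|---|---|---|
| 0.75 | 1.78 | 7.59 | 0.71 |
| 0.90 | 1.22 | 2.86 | 0.40 |
| 0.99 | 1.07 | 1.59 | 0.18 |

The same three models give the two remaining lower bounds announced in the introduction.

**Theorem 14** *Suppose that $N\ge1$, $\eta_k\ge\eta>0$ and that (1) is solved exactly. Consider problem (8).*

1. *If $c\ge8/\eta$, there are models with exact gradients, satisfying (H2), for which Algorithm 1 has $T\ge\eta N\Delta/(8\epsilon^2)$.*
2. *Replace the radius rule by $\delta_{k+1}=\delta_k/\gamma$ after a success and $\delta_{k+1}=\gamma\delta_k$ otherwise, with $\delta_0\ge16\epsilon/\eta$. There are models satisfying (H2) and (H3) for which $\|d_k\|\le(8/\eta)\|g_k\|$ for all $k$, and*
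$$\mathbb E[T]\ge\frac{\eta N}{8}\left(1-\frac{3q\eta}4\right)^{-\lfloor N/2\rfloor}\frac{\Delta}{\epsilon^2}.$$

*Proof* For part 1, use only resets. Then $\alpha_k=c\ge a$ and $V=h$, so (11) applies.

For part 2, follow the opening resets of each round by $\lfloor N/2\rfloor$ iterations that use a miss on heads and a climb on tails. The resets enlarge the radius at least as often as the misses reduce it. Hence $\delta_k\ge\delta_0\ge2a\ge a\|g_k\|$, and Lemma 12 applies. Averaging (9) over the binomial number of tails gives

$$\mathbb E[V]\le h(1-3q\eta/4)^{\lfloor N/2\rfloor}.$$

The result follows from (11). □

## 5 Conclusions

For Algorithm 1 with exact gradients, Remark 10 and Theorem 14 show that the convex combination and the maximum have the same linear worst-case dependence on the memory. When gradients are accurate only with probability $p\in(1/2,1)$, a fixed weight below one replaces stretched-exponential dependence by polynomial dependence. The degree is $1+\ln(1-\eta)/\ln(4p(1-p))$, and weights of order $1/\ln N$ restore a linear bound. The mechanism resembles the Erdős–Rényi law for long runs [8]. The worst gap in a window contains about $\ln N/\ln(1/r)$ wrong models, and each of them can remove at most a fraction $\eta$ of the margin below the maximum.

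These are worst-case statements. The lower bounds use models that depend on the history, and they approach the exponents in (3) as the cap $c$ grows. We have not determined the exact exponents for a fixed cap, and we have not treated noisy function values.
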